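# A SHORT PROOF OF BARRON'S THEOREM ON UNIFORMLY POWERFUL GOODNESS OF FIT TESTS

Claude

*Autonomous unpublished manuscript*

A probability measure $P_0$ is to be tested, from $n$ independent observations with a common distribution $P$, against the alternatives $\sum_{A\in\pi_n}|P(A)-P_0(A)|\ge\delta$, where $\pi_n$ is a finite or countable partition. Barron (1989) proved that tests with uniformly exponentially small errors exist for every $\delta>0$ if and only if the effective cardinality of $\pi_n$ is $O(n)$. Both directions are given short proofs. Existence follows from a single statistic, a weighted sum of products, whose mean is explicit and whose increments are bounded by $e$. For the converse, the alternative is the empirical distribution of a larger sample from $P_0$. The error exponent obtained is explicit but not optimal.

*AMS subject classifications.* Primary 62G10; secondary 60F10.

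*Key words and phrases.* Uniformly consistent tests, goodness of fit, effective cardinality, bounded differences, variation distance.

## 1. Introduction.

Suppose that $X_1,\dots,X_n$ are drawn independently from an unknown probability measure $P$ on a measurable space $(\mathbf X,\mathbf B)$. Given a probability measure $P_0$, a number $\delta>0$ and finite or countable measurable partitions $\pi_n$, we wish to decide between $P=P_0$ and

$$H_{1,n}=\{P: d_{\pi_n}(P,P_0)\ge\delta\},\qquad\text{where}\quad d_\pi(P,P_0)=\sum_{A\in\pi}|P(A)-P_0(A)|.$$

Barron (1989) determined how fine the partitions may be if both error probabilities are to decay exponentially, uniformly over $H_{1,n}$. This is possible for all $\delta>0$ exactly when, for each $\varepsilon>0$, some $O(n)$ cells carry all but $\varepsilon$ of the mass of $P_0$. Our purpose is to prove this theorem by a shorter route.

The difficulty in constructing a test is that the expected cell counts may be of very different sizes. Barron treats the heavy cells with a likelihood ratio test, analyzed by counting types and by information inequalities. He treats the light cells with a weighted count of empty cells, analyzed by Poissonization. The two tests are then combined by balancing several constants.

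Later work on finite alphabets [see Huang and Meyn (2013) for samples much smaller than the alphabet] gives sharper bounds. From these the existence of tests can also be deduced, after merging cells of small total mass. Diakonikolas, Gouleakis, Peebles and Price (2018) reduce to a uniform null hypothesis by the randomized map of Goldreich (2016), and bound the mean of the empirical variation distance through its Hessian. Diakonikolas, Gouleakis, Kane, Peebles and Price (2021) treat the two-sample problem with a statistic built from four samples. Canonne and Sun (2022) simplify the analysis of its mean by a Fourier integral, estimated in three regimes. Gerber, Han and Polyanskiy (2023) learn a separating set from part of the data. Zhang (2026) finds the order of the sample size required for each individual null hypothesis. For small distances his test uses Poisson sampling, piecewise linear scores whose parameters depend on the regime of the cell, and a separate test for the heaviest cell.

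In Section 3 all cells are treated alike. The statistic is a sum over cells of products over observations, so independence gives its mean in one line. The weights are chosen so that the linear part of the mean cancels and so that no observation has influence greater than $e$. There is no Poissonization, no randomized reduction and no separation of heavy from light cells. The only result we quote is the bounded differences inequality.

We know of no earlier use of this statistic, but the steps around it have precedents. The statistic is a smoothed form of Barron's empty cell count, and our lower bound on its mean follows the pattern of his inequality (4.1). The plan of separating the means by convexity and then applying bounded differences is that of Diakonikolas, Gouleakis, Peebles and Price (2018). The weights play the role of the cell splitting of Diakonikolas and Kane (2016), although no cell is split here.

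The converse is proved in Section 4. Barron regroups the cells into blocks of nearly equal mass, deletes a random half of the blocks and estimates the density of the resulting mixture. We use instead a known resampling device [Gretton, Borgwardt, Rasch, Schölkopf and Smola (2008), Example 2, where a related construction is credited to Langford; see also Müller, Luo and Barber (2025)]. What we add is the observation that the definition of effective cardinality places every resampling distribution in the alternative, so that no regrouping is needed.

## 2. Preliminaries.

All partitions are finite or countable and have measurable cells. We write $P^n$ for the law of the sample, $E_P$ for expectation under it and $u^+=\max(u,0)$. Since $P$ and $P_0$ have the same total mass,

$$\sum_{A\in\pi}(P_0(A)-P(A))=0,\qquad \sum_{A\in\pi}(P_0(A)-P(A))^+=\tfrac12 d_\pi(P,P_0).\tag{2.1}$$

The next two notions are those of Barron (1989). A test with acceptance sets $B_n\in\mathbf B^n$ is *uniformly exponentially consistent* (UEC) against $H_{1,n}$ if, for some $r>0$ and all large $n$,

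$$P_0^n(B_n^c)\le e^{-nr}\qquad\text{and}\qquad P^n(B_n)\le e^{-nr}\quad\text{for all }P\in H_{1,n}.$$

DEFINITION. For $0<\varepsilon\le1$, let $m(\pi,P_0,\varepsilon)$ be the least number of cells of $\pi$ whose union has $P_0$-probability greater than $1-\varepsilon$. The sequence $\pi_n$ has *effective cardinality of order $n$* if $\sup_n m(\pi_n,P_0,\varepsilon)/n<\infty$ for every such $\varepsilon$.

We use the following inequality of McDiarmid (1989). Let $T$ be a bounded measurable function of $n$ independent random variables, and suppose that changing any one argument changes $T$ by at most $b$. Then for $s>0$,

$$\Pr\{T-ET\ge s\}\le e^{-2s^2/(nb^2)},\qquad \Pr\{T-ET\le -s\}\le e^{-2s^2/(nb^2)}.\tag{2.2}$$

## 3. Uniformly powerful tests from a product statistic.

Fix $n\ge2$ and a partition $\pi$. For each cell $A$ put

$$w_A=1+nP_0(A),\qquad g_A(x)=1+\frac{P_0(A)-1_A(x)}{w_A},$$

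and define

$$T_n=\sum_{A\in\pi}w_A\left(\prod_{i=1}^n g_A(X_i)-1\right).\tag{3.1}$$

Because $w_A\ge1$ and $w_A\ge nP_0(A)$, we have $0\le g_A\le1+1/n$. Hence *every product of at most $n$ values of $g_A$ lies in $[0,e]$.*

Infinite partitions cause no difficulty. By telescoping the product, the term of (3.1) indexed by $A$ is at most $e\sum_i(P_0(A)+1_A(X_i))$ in absolute value, and these bounds sum to $2en$. So $T_n$ is bounded and its expectation may be taken term by term.

**LEMMA 1.** *Changing one observation changes $T_n$ by at most $e$. Moreover $E_{P_0}T_n=0$, and for every probability measure $P$,*

$$E_PT_n\ge\binom n2\sum_{A\in\pi}\frac{\big((P_0(A)-P(A))^+\big)^2}{w_A}.\tag{3.2}$$

PROOF. Fix $i$ and let $Z_A=\prod_{j\ne i}g_A(X_j)$, which lies in $[0,e]$. Since $w_Ag_A(X_i)=w_A+P_0(A)-1_A(X_i)$, moving $X_i$ from a cell $A$ to a cell $A'$ changes $T_n$ by exactly $Z_A-Z_{A'}$. This proves the first assertion.

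Let $u_A=(P_0(A)-P(A))/w_A$, so that $u_A\ge-1$ and $E_Pg_A(X_i)=1+u_A$. By independence,

$$E_PT_n=\sum_{A\in\pi}w_A\big((1+u_A)^n-1\big),$$

which vanishes when $P=P_0$. Now

$$(1+u)^n-1\ge nu+\binom n2(u^+)^2,$$

by Bernoulli's inequality for $-1\le u\le0$ and by the binomial theorem for $u\ge0$. The linear terms contribute $n\sum_Aw_Au_A=0$, by (2.1). The quadratic terms give (3.2). □

**THEOREM 1.** *If $\pi_n$ has effective cardinality of order $n$, then for each $\delta>0$ some test of $P_0$ is UEC against $H_{1,n}$.*

*More precisely, for a given $\delta$ it suffices that $m(\pi_n,P_0,\varepsilon)\le cn$ for all $n$, for one $\varepsilon<\delta/2$ and some finite $c$. Form $T_n$ from $\pi_n$ and set*

$$t=\frac{(\delta/2-\varepsilon)^2}{8(1+c)}.$$

*Then for all $n\ge2$, the test which rejects when $T_n\ge nt$ has both error probabilities at most $\exp(-2nt^2/e^2)$, uniformly over $H_{1,n}$.*

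PROOF. Let $G$ be a collection of at most $cn$ cells of $\pi_n$ with total $P_0$-probability greater than $1-\varepsilon$, and let $P\in H_{1,n}$. The cells outside $G$ contribute at most $\varepsilon$ to the second sum in (2.1). Thus

$$\sum_{A\in G}(P_0(A)-P(A))^+\ge\frac\delta2-\varepsilon,\qquad\text{while}\qquad\sum_{A\in G}w_A\le(1+c)n.$$

Keep only the terms of (3.2) with $A\in G$ and apply the Cauchy–Schwarz inequality. Since $\binom n2\ge n^2/4$,

$$E_PT_n\ge\binom n2\frac{(\delta/2-\varepsilon)^2}{(1+c)n}\ge2nt.$$

As $E_{P_0}T_n=0$, an error of either type requires $T_n$ to deviate from its mean by at least $nt$, upward under $P_0$ and downward under $P$. Apply (2.2) with $b=e$ and $s=nt$. □

REMARK 1. Let $N_A$ be the number of observations in $A$, and let $\rho_A=1-1/(1+(n+1)P_0(A))$. The product in (3.1) equals $\rho_A^{N_A}/E_{P_0}\rho_A^{N_A}$, with $0^0=1$. For a very light cell, $\rho_A$ is near 0 and $\rho_A^{N_A}$ is nearly the indicator that the cell is empty, as in Barron's statistic. For a heavy cell, $\rho_A$ is near 1 and the product responds to relative changes in the count. This is why one formula can replace his two tests.

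REMARK 2. The exponent in Theorem 1 is not the best possible. For partitions into $cn$ cells with $c$ large and $\delta$ fixed it is of order $c^{-2}$, whereas the test of Diakonikolas, Gouleakis, Peebles and Price (2018) attains order $c^{-1}$. Barron's theorem concerns only whether the exponent is positive.

## 4. Converse: Alternatives obtained by resampling.

Nonexistence of tests rests on the following bound for a fixed sample size.

**LEMMA 2.** *Let $N$ be an integer with $n\le N<m(\pi,P_0,\varepsilon)$. For every $B\in\mathbf B^n$ there is a probability measure $P$ with $d_\pi(P,P_0)\ge2\varepsilon$ and*

$$P^n(B)\ge(1-n/N)^nP_0^n(B).$$

PROOF. Draw $Y_1,\dots,Y_N$ independently from $P_0$ and let $Q$ be their empirical distribution. The union $U$ of the cells which contain these points has $Q(U)=1$. It consists of fewer than $m(\pi,P_0,\varepsilon)$ cells, so $P_0(U)\le1-\varepsilon$. Hence $d_\pi(Q,P_0)\ge2\varepsilon$ for every outcome of the draw.

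Next,

$$Q^n(B)=N^{-n}\sum_{j_1,\dots,j_n=1}^N1_B(Y_{j_1},\dots,Y_{j_n}).$$

At least $(N-n)^n$ of the terms have distinct indices, and each of these has expectation $P_0^n(B)$. Therefore $E\,Q^n(B)\ge(1-n/N)^nP_0^n(B)$. Take for $P$ an outcome of $Q$ at which $Q^n(B)$ is no smaller than its mean. □

**THEOREM 2.** *If the effective cardinality of $\pi_n$ is not of order $n$, then for some $\delta>0$ no test of $P_0$ is UEC against $H_{1,n}$. More precisely, if $m(\pi_n,P_0,\varepsilon)/n$ is unbounded, this holds for every $0<\delta\le2\varepsilon$.*

PROOF. Let $N_n=m(\pi_n,P_0,\varepsilon)-1$ and pass to a subsequence along which $N_n/n\to\infty$. If the acceptance sets $B_n$ satisfy $P_0^n(B_n)\to1$, then for large $n$ in the subsequence, Lemma 2 gives

$$\sup_{P\in H_{1,n}}P^n(B_n)\ge\tfrac12(1-n/N_n)^n=e^{-o(n)}.$$

So the probability of type II error is not uniformly exponentially small. □

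REMARK 3. Randomization does not help, since in Lemma 2 the indicator $1_B$ may be replaced by any measurable function with values in $[0,1]$.

REMARK 4. The alternatives may be taken absolutely continuous with respect to $P_0$, as Barron's are. In the definition of $Q$, replace the point mass at $Y_j$ by $P_0(\cdot\mid A)$, where $A$ is the cell containing $Y_j$. Almost surely that cell has positive probability. These $N$ random measures are independent with mean $P_0$, and $Q$ is unchanged on the cells, so the same proof applies.

## 5. Two extensions.

Barron's proof of the converse covers $\delta<\varepsilon$, while Theorem 2 covers $\delta\le2\varepsilon$. The latter range meets that of Theorem 1, so the two theorems locate the critical distance for an arbitrary sequence of partitions. Let

$$\varepsilon^*=\inf\Big\{\varepsilon\in(0,1]:\ \sup_n m(\pi_n,P_0,\varepsilon)/n<\infty\Big\}.$$

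The set is nonempty because $m(\pi_n,P_0,1)=1$.

**COROLLARY.** *A UEC test against $H_{1,n}$ exists if $\delta>2\varepsilon^*$, and none exists if $0<\delta<2\varepsilon^*$.*

PROOF. In the first case the set above contains some $\varepsilon<\delta/2$, and Theorem 1 applies. In the second case it does not contain $\varepsilon=\delta/2$, and Theorem 2 applies. □

Finally, each estimate in Sections 3 and 4 involves only one sample size, and depends on the null hypothesis and the partition only through $m(\pi_n,P_0,\varepsilon)$. Both theorems and the corollary therefore remain true when $P_0$ is replaced by a sequence $P_{0,n}$. This recovers the extension in Section 7 of Barron (1989).
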